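# THE WORST-CASE RATE AND THE EXISTENCE THRESHOLD FOR FINITE-DIMENSIONAL HYBRID OBSERVERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strongly observable systems that are linear in the unmeasured states have finite-dimensional dead-beat observers. This paper determines what can be guaranteed without linearity, for smooth systems whose states and measurable inputs stay in compact sets. The observers may be time-varying and may have arbitrary resets separated by a dwell time; between resets they depend continuously on the input. Under a Hölder observability modulus, an observer of large dimension $m$ achieves error $\exp(-m^{ct})$ for large $t$. A polynomial system with a linear modulus shows that this is optimal up to the constant $c$, so dead-beat estimation is impossible in general. Among moduli bounded by $\varepsilon^2$, the Hölder moduli are exactly those that guarantee a convergent observer. Finally, a polynomial control-affine system, strongly observable in a fixed time, is shown to have no convergent observer of any finite dimension on a certain ball.

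**Keywords:** observer design, strong observability, hybrid systems, fundamental limitations.

## 1. Introduction

An observability hypothesis says that a record of inputs and outputs determines the state. An observer must find the state while keeping only finitely many numbers from that record. We compare the two tasks for systems

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=h(x(t)),\qquad x(t)\in\mathbb R^n,\quad u(t)\in U. \tag{1.1}$$

Throughout, $U$ is a compact subset of a Euclidean space, inputs are measurable, and (1.1) is forward complete. The map $h$ is $C^\infty$, and $f$ and all its $x$-derivatives exist and are continuous in $(x,u)$. Estimation is required only along solutions that stay in a compact set $K$.

Karafyllis and Jiang [14] proved that strong observability in time $r$ yields a hybrid dead-beat observer when (1.1) is linear in the unmeasured states. In [15] they applied this to the chemostat, where linearity holds because the growth rates are functions of the measured substrate. This raises the question of how much of their conclusion is due to strong observability, and how much to linearity.

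The observer literature is surveyed in [5]. High-gain and homogeneous designs rely on triangular forms [6,10,11]. Luenberger-type observers exist under weak distinguishability hypotheses for autonomous systems [3], but with inputs the required transformation depends in general on the past input [4]. Moving horizon observers [18,24] store a window of data, which in continuous time is an infinite-dimensional object. Detectability is studied in [2,20,22], and the estimators allowed in [2,20] need not have a finite-dimensional state. The known obstructions closest to ours concern exact stochastic filters [12] and finite-order relations among output derivatives [7]. Neither limits the convergence of a general finite-dimensional observer.

For the class of observers in Definition 2.2 (continuous dependence on the input between resets, arbitrary resets with a dwell time), we prove the following:

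- A Hölder observability modulus on $K$ gives, for every integer $q\ge2$, an observer of dimension $O(q^n)$ with error at most $C_q\exp(-c_qq^{t/r})$. This observer is robust to measurement noise (Theorem 3.1).

- There is a polynomial system with a linear modulus on a compact set, for which every observer of dimension $m$ has error at least $\exp(-C(4m+2)^{t/\pi})$ at the times $t=2\pi,4\pi,\dots$ along some solution (Theorem 3.6(a)). Thus the worst-case number of correct digits grows like $m^{\Theta(t)}$, and convergence in finite time cannot be guaranteed.

- The same system is strongly observable in time $4\pi$ on its whole state space, but on a certain ball it has no convergent observer of any finite dimension (Theorem 3.6(b)).

- A non-decreasing modulus $\delta(\varepsilon)\le\varepsilon^2$ guarantees a convergent finite-dimensional observer for all systems (1.1) if and only if it is bounded below near zero by a power of $\varepsilon$ (Theorem 3.8).

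**Notations** The following conventions are used.

* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm of $L^2(0,r)$, and $S^{N-1}$ is the unit sphere of $\mathbb R^N$.
* $\Phi_u(t,\xi)$ is the solution of (1.1) with $x(0)=\xi$, and $Y_u(\xi)$ is the function $h(\Phi_u(\cdot,\xi))$ on $[0,r]$.
* A *$K$-solution* is a solution on $[0,T]$ or $[0,+\infty)$ with values in $K$, together with its input.
* $\mathbb C$ is identified with $\mathbb R^2$. We write $w=w_1+iw_2$ and $\kappa=\kappa_1+i\kappa_2$.
* The *phase* of a time $t$ is its remainder modulo $2\pi$.

## 2. Review of Notions and Known Results

The first notion below is from [14]. The second is its quantitative form.

**Definition 2.1:** *System (1.1) is strongly observable in time $r$ if $Y_u$ is injective for every input $u$. Let $\delta:(0,+\infty)\to(0,+\infty)$ be non-decreasing. The system has modulus $\delta$ on $K$ in time $r$ if there is $c>0$ such that*

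$$\|Y_u(x)-Y_u(\xi)\|\ge c\,\delta(|x-\xi|)\quad\text{for all inputs } u \text{ and all distinct } x,\xi\in K. \tag{2.1}$$

*The modulus is Hölder if $\delta(\varepsilon)=\varepsilon^k$ for an integer $k\ge1$, and linear if $k=1$.*

A single real number can encode a whole function. Some regularity is therefore needed for the dimension of an observer to have a meaning.

**Definition 2.2:** *An $m$-dimensional observer on $K$ assigns to the input and output of every $K$-solution a state $z(t)\in\mathbb R^m$, a set of reset times, and an estimate $\hat x(t)=H(t,z(t),y(t))$, subject to the following conditions.*

**(O1)** *$z(0)$ depends only on $y(0)$. For $\tau<t$, the state $z(t)$ and the reset times in $(\tau,t]$ depend only on $\tau$, $t$, $z(\tau)$, and the restrictions of $u$ (up to null sets) and $y$ to $[\tau,t]$.*

**(O2)** *For fixed $\tau$, $t$, $z(\tau)$ and $y$, the state $z(t)$ is continuous in $u$, in the $L^\infty$ norm, on the set of inputs that cause no reset in $(\tau,t]$.*

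**(O3)** *There is $\tau_D>0$ such that distinct reset times are always at least $\tau_D$ apart.*

*The observer is convergent if $\hat x(t)-x(t)\to0$ along every $K$-solution on $[0,+\infty)$.*

**Remark 2.3:** The definition covers equations $\dot z=F(t,z,u,y)$ with continuous $F$ and unique solutions, including those with gains that grow without bound. Time-triggered or event-triggered resets with a dwell time may be added. No regularity is required of $H$, of the reset map, or of the triggering rule. The dead-beat observers of [14,15] are included, since their integrals can be generated by differential equations restarted every $r$ time units.

We will need the following known form of the Borsuk–Ulam theorem; see [1] for results of this kind. Its derivation is recalled for completeness.

**Lemma 2.4:** *For every continuous $F:S^{2m+1}\to\mathbb R^m$ there is a connected set which contains two antipodal points and on which $F$ is constant.*

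**Proof:** By the monotone-light factorization [23], $F=F_2\circ F_1$, where $F_1$ maps onto a compact metric space $X$ and has connected fibers, while $F_2$ has zero-dimensional fibers. A map between compact metric spaces with zero-dimensional fibers cannot lower dimension [13, Chapter VI], so $\dim X\le m$. Hence $X$ embeds in $\mathbb R^{2m+1}$ [13, Chapter V]. The Borsuk–Ulam theorem gives $\alpha$ with $F_1(\alpha)=F_1(-\alpha)$. The fiber of $F_1$ through $\alpha$ is the required set. ◁

## 3. Observers for Strongly Observable Systems

### 3.A. A Hölder modulus implies doubly exponential convergence

The design combines the periodic least-squares reset of [14], a bank of models as in [8], and a higher-order version of the Newton step of [19,24]. It stores Taylor coefficients of the least-squares cost instead of the data.

**Theorem 3.1:** *Suppose that (1.1) has modulus $\varepsilon^k$ on the compact set $K$ in time $r$. There is $C>0$ with the following property. For every integer $q\ge2$ there are constants $C_q,c_q>0$ and an observer of dimension at most $Cq^n$, with resets at the multiples of $r$, such that*

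$$|\hat x(t)-x(t)|\le C_q\exp\left(-c_q\,q^{t/r}\right) \tag{3.1}$$

*along every $K$-solution and for every initial estimate in $K$. If the observer receives $y+\omega$ instead of $y$, with $\omega$ measurable and bounded, then*

$$|\hat x(t)-x(t)|\le C\left(2^{-t/r}+\sup|\omega|^{1/k}\right). \tag{3.2}$$

**Proof:** Solutions that start in a ball containing $K$ are bounded on $[0,r]$, uniformly in $u$ [16, Proposition 5.1]. By Gronwall's inequality, so are the $\xi$-derivatives of $\Phi_u$ of each order. Let $L$ be a Lipschitz constant of $\Phi_u(t,\cdot)$ on $K$, valid for all $u$ and all $t\in[0,r]$.

For $\zeta\in K$ and $l\ge1$, let $P_{\zeta,l}(t,\xi)$ and $R_{\zeta,l}(t,\xi)$ be the Taylor polynomials of degree $l-1$ at $\xi=\zeta$ of $\Phi_u(t,\xi)$ and $h(\Phi_u(t,\xi))$. There are constants $A_l>0$ such that

$$|\Phi_u(r,\xi)-P_{\zeta,l}(r,\xi)|+\|Y_u(\xi)-R_{\zeta,l}(\cdot,\xi)\|\le A_l|\xi-\zeta|^l\quad\text{for } \xi,\zeta\in K. \tag{3.3}$$

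The coefficients of $P_{\zeta,l}$ solve the variational equations up to order $l-1$, and they determine those of $R_{\zeta,l}$. The cost

$$J_{\zeta,l}(t,\xi)=\int_0^t|y(s)+\omega(s)-R_{\zeta,l}(s,\xi)|^2ds$$

is a polynomial in $\xi$ of degree less than $2l$. All these coefficients are therefore generated by $O(l^n)$ ordinary differential equations driven by the data.

Choose a finite set $Z\subset K$ such that every point of $K$ is within distance $\mu$ of $Z$. The number $\mu>0$ is fixed below, independently of $q$. The observer operates as follows.

*Step $j$: the interval $[jr,(j+1)r]$, with time counted from $jr$.*

1) Propagate $\hat x$ by (1.1). Generate $P_{\zeta,l}$ and $J_{\zeta,l}$ for the pairs $(\zeta,2k)$ with $\zeta\in Z\cup\{\hat x(jr)\}$, and for the pair $(\hat x(jr),qk)$.

2) At the end of the interval, minimize
$$J_{\zeta,l}(r,\xi)^{1/2}+A_l|\xi-\zeta|^l$$
over these pairs and over $\xi\in K$. Let $S^*$ be the minimum, attained at $(\zeta^*,l^*,\xi^*)$. Reset $\hat x$ to a point of $K$ nearest to $P_{\zeta^*,l^*}(r,\xi^*)$. Ties are broken by a fixed rule.

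This observer satisfies (O1)–(O3) and has dimension $O(q^n)$.

Put $x_j=x(jr)$, $d_j=|\hat x(jr)-x_j|$ and $\bar\omega=\sqrt r\sup|\omega|$. Taking $\xi=x_j$ in the minimization gives

$$S^*\le\bar\omega+2\min_{(\zeta,l)}A_l|x_j-\zeta|^l .$$

From (2.1) and (3.3) we obtain

$$c|\xi^*-x_j|^k\le S^*+\bar\omega,\qquad d_{j+1}\le2\left(S^*+L|\xi^*-x_j|\right).$$

Since also $d_{j+1}\le\operatorname{diam}K$, it follows that $d_{j+1}\le A(S^*+\bar\omega)^{1/k}$, with $A$ independent of $q$ and $\mu$. Hence, with $B_q=A(2A_{qk})^{1/k}$,

$$d_{j+1}\le\min\left\{B_2\min(d_j,\mu)^2,\ B_q\,d_j^{\,q}\right\}+2A\bar\omega^{1/k}. \tag{3.4}$$

Take $\mu=1/(2B_2)$. The first term in the minimum is then at most $\min(d_j,\mu)/2$, so $d_j\le2^{-j}\mu+4A\bar\omega^{1/k}$ for $j\ge1$. Between resets the error is at most $Ld_j$. This proves (3.2).

Now let $\omega=0$ and $B=B_q^{1/(q-1)}$. There is $j_0$, independent of the solution, with $Bd_{j_0}\le e^{-1}$. By (3.4), $Bd_{j+1}\le(Bd_j)^q$. Thus $Bd_j\le\exp(-q^{j-j_0})$ for $j\ge j_0$, which proves (3.1). ◁

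### 3.B. What a finite-dimensional observer must forget

In this subsection we fix an $m$-dimensional observer on $K$ and put

$$N=2m+2,\qquad M=4m+2,\qquad \tilde v(\sigma)=\int_0^1v(t)e^{-\sigma t}dt .$$

The next lemma says that the observer cannot retain the Laplace transform of an input, except near finitely many points. The use of antipodal theorems against continuous encoders is familiar from the theory of nonlinear widths [9].

**Lemma 3.2:** *There is $c_1\in(0,1]$, depending only on $m$ and $\tau_D$, with the following property. Continue a $K$-solution from $[0,\tau]$ to $[0,\tau+1]$ by setting one input component equal to $v(t-\tau)$ and the others equal to fixed functions. Suppose that, for all step functions $v$ with $|v|\le1$, the result is a $K$-solution whose output does not depend on $v$.*

*Then for every $\gamma\in(0,1]$ there are a non-empty set $\mathcal V$ of such step functions and a union $E$ of at most $N-1$ open intervals of radius $\gamma$ such that:*

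*(i) $z(\tau+1)$ is the same for all $v\in\mathcal V$;*

*(ii) for every $\sigma\in[-1,1]\setminus E$, the set $\{\tilde v(\sigma):v\in\mathcal V\}$ contains $[-c_1\gamma^M,c_1\gamma^M]$.*

**Proof:** Let $d=\min(\tau_D,1)/2$. For $\alpha\in S^{N-1}$, let $v_\alpha$ equal $\alpha_l$ on $[(l-1)d/N,\,ld/N)$ for $l=1,\dots,N$, and zero elsewhere. Then

$$\tilde v_\alpha(\sigma)=\left(\int_0^{d/N}e^{-\sigma t}dt\right)\sum_{l=1}^N\alpha_l\zeta^{l-1},\qquad \zeta=e^{-\sigma d/N}.$$

For $|\sigma|\le1$ we have $0<\zeta\le2$, and both the integral and $|\partial\zeta/\partial\sigma|$ are at least $d/(2N)$.

Suppose that $|\tilde v_\alpha|<c_0\gamma^{N-1}$ at $N$ points of $[-1,1]$ with mutual distances at least $\gamma$. Lagrange interpolation then gives

$$1\le\sum_l|\alpha_l|\le c_0\,N\,(2N/d)\,(6N/d)^{N-1}.$$

Fix $c_0\in(0,1]$ so small that this is false. A maximal $\gamma$-separated subset of $\{\sigma\in[-1,1]:|\tilde v_\alpha(\sigma)|<c_0\gamma^{N-1}\}$ now has at most $N-1$ points. Therefore

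$$|\tilde v_\alpha(\sigma)|\ge c_0\gamma^{N-1}=:4\epsilon\quad\text{for }\sigma\in[-1,1]\setminus E_\alpha, \tag{3.5}$$

where $E_\alpha$ is a union of at most $N-1$ open intervals of radius $\gamma$.

If a connected set $\mathcal C\subset S^{N-1}$ contains $\pm\alpha^*$, then (3.5) and the intermediate value theorem give

$$\{\tilde v_\alpha(\sigma):\alpha\in\mathcal C\}\supseteq[-4\epsilon,4\epsilon]\quad\text{for }\sigma\in[-1,1]\setminus E_{\alpha^*}.$$

*Case 1: no input $\epsilon v_\alpha$ causes a reset in $(\tau,\tau+d]$.* By (O2), the map $\alpha\mapsto z(\tau+d)$ is continuous. Take $\mathcal C$ and $\alpha^*$ from Lemma 2.4, and let $\mathcal V=\{\epsilon v_\alpha:\alpha\in\mathcal C\}$ and $E=E_{\alpha^*}$. Then (i) follows from (O1), and the set in (ii) contains $[-4\epsilon^2,4\epsilon^2]$.

*Case 2: some input $\epsilon v_\beta$ causes a reset at $\tau+t_1$, with $0<t_1\le d$.* Consider the functions equal to $\epsilon v_\beta(t)$ for $t<t_1$ and to $v_\alpha(t-t_1)$ for $t\ge t_1$. All of them cause this reset. By (O3), none causes a reset in $(\tau+t_1,\tau+t_1+d]$. Apply Lemma 2.4 to $\alpha\mapsto z(\tau+t_1+d)$, let $\mathcal V$ consist of the functions with $\alpha\in\mathcal C$, and let $E=E_{\alpha^*}$. Again (i) holds.

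In this case the common initial part contributes at most $\epsilon de^{d}\le\epsilon$ to $\tilde v(\sigma)$ in absolute value. The remaining part contributes $e^{-\sigma t_1}\tilde v_\alpha(\sigma)$, which covers $[-2\epsilon,2\epsilon]$. So the set in (ii) contains $[-\epsilon,\epsilon]$.

Since $\epsilon\ge4\epsilon^2=c_0^2\gamma^M/4$, both cases give (ii) with $c_1=c_0^2/4$. ◁

All our lower bounds use the equations

$$\begin{aligned}\dot w&=i\lambda(t)(u_1+u_2w_2)\,w,\\ \dot a&=\lambda(t)\,w_2\,a+u_3,\\ \dot b&=a\,b+u_4+iu_5+g(t)\,w,\end{aligned} \tag{3.6}$$

with $w,b\in\mathbb C$, $a\in\mathbb R$ and $u_1,\dots,u_5\in[-10,10]$. The functions $\lambda$ and $g$ are continuous and $2\pi$-periodic, and satisfy:

- $0\le\lambda\le1$, with $\lambda=1$ on $[1/2,3]$ and $\lambda=0$ on $[0,1/4]\cup[3.1,2\pi]$;
- $g\ge0$, with $g=0$ on $[0,\pi]$ and $\bar g:=\max g\le1/16$.

Notice that $|w|$ is constant. The *visible values* of a solution are the values of $a$ at phases in $(0,\pi/2)$ and the values of $b$ at phases in $(0,\pi)$.

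**Definition 3.3:** *Let $0<p\le1/2$. System (1.1) realizes (3.6) on $K$ with radius $p$ if $w,a,b$ are among its states, $u_1,\dots,u_5$ are among its inputs, and its other inputs and initial states can be fixed so that the following hold whenever $|w(0)|=p$ and $a(0)=b(0)=0$:*

*(i) equations (3.6) are satisfied;*

*(ii) solutions with the same visible values on $[0,t]$ have the same output on $[0,t]$;*

*(iii) the solution stays in $K$ as long as $|a|,|b|\le2000$.*

**Proposition 3.4:** *There are $C,p_0>0$, depending only on $m$ and $\tau_D$, such that the following hold when (1.1) realizes (3.6) on $K$ with radius $p$.*

*(a) If $p=1/2$, then some $K$-solution satisfies $|\hat x(2\pi j)-x(2\pi j)|\ge\exp(-CM^{2j})$ for all $j\ge1$.*

*(b) If $p\le p_0$ and $\bar g\le p^{7M^2}$, then some $K$-solution satisfies $|\hat x(2\pi j)-x(2\pi j)|\ge p^7$ for all $j\ge1$.*

**Remark 3.5:** The terms $w_2a$ and $ab$ have the form "growth rate times biomass", as in the chemostat, but here the rates are unmeasured. During one period, $a$ becomes the Laplace transform of an input, evaluated at $w_2$. Then $b$ becomes a multiple of $w$ plus transforms of further inputs, evaluated at $a$. Finally $a$ and $b$ are disclosed. An estimator that has stored the inputs can subtract the transforms and read off $w$. A finite-dimensional observer learns the evaluation point $a$ only after it has lost those inputs.

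**Proof:** Consider a non-empty family of $K$-solutions on $[0,2\pi j]$, as in Definition 3.3, indexed by $w(0)$. Call it *synchronized* if its members have the same inputs $u_1,u_2$, the same visible values, and the same final values of $z$, $a$ and $b$, with $|a(2\pi j)|,|b(2\pi j)|\le1/2$. For $j=0$, every non-empty set of initial values with $|w(0)|=p$ gives such a family.

*Step 1: continuation over one period.* Take a synchronized family and count time from $2\pi j$. Let $u_1,u_2$ equal prescribed constants on $[1/2,3/2]$ and zero on the rest of the period. Denote by $w^+$ the constant value of $w$ on $[3/2,2\pi]$. Put

$$c_2=\frac{c_1}{64}\left(\frac{c_1}{4N}\right)^M.$$

We claim that for each $\gamma\in(0,1]$ there is a union $E$ of at most $N$ open intervals of radius $\gamma$ with the following property. For every $w_*\in\mathbb C$ with $|w_*|\le1/2$, the members satisfying

$$w_2^+\notin E,\qquad \bar g\,|w^+-w_*|\le c_2\gamma^{M^2}, \tag{3.7}$$

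if there are any, can be continued to a synchronized family on $[0,2\pi(j+1)]$, each with estimation error at least $\gamma$ at the final time.

On $[0,1/4]$, where $\lambda=g=0$, drive $a$ and $b$ linearly to zero. This uses the same inputs for all members, of size less than $3$. For the rest of the period set $u_3=u_4=u_5=0$, except that

$$u_3=v_1(t-2)\text{ on }[2,3],\qquad u_4=v_2(t-4)\text{ on }[4,5],\qquad u_5=v_3(t-5)\text{ on }[5,6],$$

where $|v_l|\le1$. Then $a=0$ on $[1/4,2]$ and $b=0$ on $[1/4,\pi]$. Hence the output over the whole period depends neither on the member nor on $v_1,v_2,v_3$. Moreover $|a|\le2$ and $|b|\le3e^{2\pi}<2000$, so all these continuations are $K$-solutions.

Put $\theta=c_1\gamma^M/2$ and $\gamma'=\theta/(2N)$. Apply Lemma 3.2 successively on $[2,3]$, $[4,5]$ and $[5,6]$, with radii $\gamma$, $\gamma'$ and $\gamma'$. This gives sets $\mathcal V_l$ and $E_l$ for $l=1,2,3$. By (O1), the state $z(2\pi)$ is the same for all members and all choices $v_l\in\mathcal V_l$. So is the estimate $\hat w_2$ of $w_2$ at time $2\pi$. Define

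$$E=E_1\cup(\hat w_2-\gamma,\hat w_2+\gamma).$$

The set $E_2\cup E_3$ has measure at most $4(N-1)\gamma'<2\theta$. Choose $a_*\in[-\theta,\theta]$ outside it, and note that $|a_*|\le1/2$. Now take a member satisfying (3.7). We have

$$a(\pi)=\exp\left(w_2^+\int_2^\pi\lambda\,dt\right)\tilde v_1(w_2^+),$$

and the exponential exceeds $1/2$. Since $w_2^+\notin E_1$, some $v_1\in\mathcal V_1$ gives $a=a_*$ on $[\pi,2\pi]$. With this choice,

$$b(2\pi)=Qw^++e^{a_*(2\pi-4)}\tilde v_2(a_*)+ie^{a_*(2\pi-5)}\tilde v_3(a_*),\qquad Q=\int_\pi^{2\pi}e^{a_*(2\pi-t)}g(t)\,dt .$$

Here $0\le Q\le16\bar g\le1$, and the two exponential factors exceed $1/4$. By (3.7),

$$Q|w^+-w_*|\le16c_2\gamma^{M^2}=c_1(\gamma')^M/4 .$$

Since $a_*\notin E_2\cup E_3$, there are $v_2\in\mathcal V_2$ and $v_3\in\mathcal V_3$ with $b(2\pi)=Qw_*$. The final values $z(2\pi)$, $a_*$ and $Qw_*$ do not depend on the member, and $|\hat w_2-w_2^+|\ge\gamma$. This proves the claim.

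*Step 2: proof of (a).* Take $u_1=u_2=0$, so that $w$ is constant. Use the arc $|w|=1/2$, $w_1>0$, parametrized by $w_2\in I_0=[-1/4,1/4]$. On this arc $w$ is a $2$-Lipschitz function of $w_2$.

Suppose that the family indexed by a closed interval $I_j$ of length $\ell_j$ is synchronized at time $2\pi j$. Apply Step 1 with $\gamma_j=\ell_j/(4N)$. The set $I_j\setminus E$ has measure at least $\ell_j/2$ and at most $N+1$ components. It therefore contains a closed interval $I_{j+1}$ of length

$$\ell_{j+1}=c_2\gamma_j^{M^2}\le\gamma_j .$$

Choose $w_*$ on the corresponding arc. Then (3.7) holds throughout $I_{j+1}$, and the construction continues.

A point of $\bigcap_jI_j$ defines a $K$-solution on $[0,+\infty)$ with error at least $\gamma_j$ at time $2\pi(j+1)$. Since $\gamma_{j+1}=(c_2/4N)\gamma_j^{M^2}$, we have $\ln(1/\gamma_j)\le CM^{2j}$. This proves (a).

*Step 3: proof of (b).* We now use $u_1,u_2$ to stretch the surviving interval faster than the observer can cut it. The bookkeeping is in the spirit of Schmidt's games [21].

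Write $w=pe^{i\vartheta}$, so that $\dot\vartheta=\lambda(u_1+u_2p\sin\vartheta)$. A period with $u_2=0$ translates $\vartheta$ by $u_1$. A period with $(u_1,u_2)=(0,1)$ applies the increasing map $G$ defined by

$$\tan(G(\vartheta)/2)=e^p\tan(\vartheta/2),$$

which has Lipschitz constant $e^p$. Set

$$T=\lceil3p^{-1}\ln(1/p)\rceil,\qquad \Lambda=e^{pT}\in[p^{-3},2p^{-3}],\qquad \ell=4\arctan\left(\Lambda^{-1}\tan\tfrac12\right)\le3p^3 .$$

The $T$-th iterate of $G$ maps $[-\ell/2,\ell/2]$ onto $[-1,1]$. Choose $p_0\le\min(1/8,c_2)$ so that $N(T+1)+1\le p^{-2}$ for all $p\le p_0$. We use Step 1 with $\gamma=p^7$ and $w_*=0$. The second condition in (3.7) then holds for every member.

Suppose that the current angles of a synchronized family fill a closed subinterval of $[-1,1]$ of length $\ell$. This can be arranged at time zero. Use one period to center the interval at zero and $T$ periods to apply $G$. In each period discard the members with $w_2^+\in E$.

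The angles stay in $[-1,1]$, where $\cos\vartheta>1/2$. Each period therefore removes at most $N$ relatively open intervals of angles, each of length at most $4\gamma/p$. Transported to the end of the $T+1$ periods, all the removed intervals have total length at most

$$N(T+1)\,\frac{4\gamma}{p}\,\Lambda\le8p\le1 .$$

In particular, the family never becomes empty. The surviving subset of $[-1,1]$ has measure at least $1$ and at most $p^{-2}$ components. It contains a closed interval of length $p^2\ge\ell$. Keep a closed subinterval of length $\ell$ and repeat.

The retained initial values form a decreasing sequence of non-empty compact sets. Any point of their intersection gives the solution required in (b). ◁

### 3.C. A polynomial system

Let $x=(w,a,b,\kappa,\lambda,\nu,\eta)\in\mathbb R^{18}$, where $w,b,\kappa\in\mathbb C$, $a,\lambda,\nu\in\mathbb R$ and $\eta\in\mathbb R^9$. Let $U=[-10,10]^7\times[0,10]^5$ and write $\rho=|w|^2$. Consider

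$$\begin{aligned}
\dot w&=i\lambda(u_1+u_2w_2)w,\qquad \dot a=\lambda w_2a+u_3,\\
\dot b&=ab+u_4+iu_5+\nu(u_8-\kappa_2)w,\\
\dot\kappa&=i\kappa,\qquad \dot\lambda=u_6,\qquad \dot\nu=u_7,\\
\dot\eta&=-\eta+\big((u_9+\kappa_2)b,\ (u_{10}+\kappa_1+\kappa_2-1)a,\ V_1w,\ V_2w,\ V_3w\big),\\
y&=\big(\kappa,\ \lambda,\ \nu,\ \eta,\ \rho,\ (|\kappa|^2-1)(w,a,b)\big),
\end{aligned} \tag{3.8}$$

where

$$V_1=\lambda^2\kappa_2-u_{11},\qquad V_2=\rho u_7-\kappa_1\nu,\qquad V_3=\nu-\rho(\kappa_2-1+\rho)-u_{12}.$$

The system is polynomial and affine in $u$. It is forward complete, because $|w|$ is constant and the other equations can be solved successively as linear equations. Put

$$K_0=\{x:|x|\le10^4\},\qquad K_1=\{x\in K_0:|w|=1/2\}.$$

**Theorem 3.6:** *System (3.8) is strongly observable in time $4\pi$ on $\mathbb R^{18}$, and it has a linear modulus on $K_1$ in time $4\pi$. Moreover:*

*(a) For every $m$-dimensional observer on $K_1$ there are $C>0$ and a $K_1$-solution with*
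$$|\hat x(2\pi j)-x(2\pi j)|\ge\exp\left(-C(4m+2)^{2j}\right)\quad\text{for all } j\ge1 .$$
*In particular, no finite-dimensional observer on $K_1$ converges in finite time along every $K_1$-solution.*

*(b) For every finite-dimensional observer on $K_0$ there is a $K_0$-solution with*
$$\inf_{j\ge1}|\hat x(2\pi j)-x(2\pi j)|>0 .$$

**Remark 3.7:** Define the best growth exponent of the number of correct digits by

$$\Gamma(m)=\sup\,\inf\,\liminf_{t\to\infty}\frac1t\ln\ln\frac1{|\hat x(t)-x(t)|},$$

where the supremum is over convergent observers of dimension at most $m$ and the infimum is over $K$-solutions. A dead-beat observer gives the value $+\infty$. Under any Hölder modulus, Theorem 3.1 gives $\Gamma(m)\ge(nr)^{-1}\ln m-O(1)$ as $m\to\infty$. For (3.8) on $K_1$, part (a) gives $\Gamma(m)\le\pi^{-1}\ln(4m+2)$. Thus the order $\ln m$ is sharp. In contrast, an estimator that stores the last $4\pi$ time units of data recovers the state of (3.8) exactly.

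The terms $V_lw$ disclose $w$ whenever the input departs from a certain schedule. On that schedule, the coupling $\nu$ is non-zero if $\rho>0$, but it can be as small as $e^{-1/\rho}$ at the times when it acts. That algebraic control systems can generate non-subanalytic quantities is known from [17].

**Proof:** *Strong observability.* Take two solutions with the same input and output on $[0,4\pi]$, and let $\Delta$ denote their difference. They share $\kappa,\lambda,\nu,\eta,\rho$, and hence $V_1,V_2,V_3$. If $|\kappa|\ne1$, the last output component shows that they coincide.

Let $|\kappa|=1$. After a shift of time, the observation interval contains $[\pi/2,5\pi/2]$, with $\kappa=e^{it}$. The equation for $\eta$ gives, almost everywhere,

$$(u_9+\sin t)\Delta b=0,\qquad (u_{10}+\cos t+\sin t-1)\Delta a=0,\qquad V_l\,\Delta w=0 . \tag{3.9}$$

Since $u_9,u_{10}\ge0$, continuity yields $\Delta b(\pi)=\Delta b(2\pi)=0$ and $\Delta a(2\pi)=0$. By uniqueness for the $w$-equation, $\Delta w$ vanishes either identically or nowhere. In the first case the solutions agree at time $2\pi$, and hence at all times.

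Suppose that $\Delta w$ vanishes nowhere. Then $\rho>0$, and $V_1=V_2=V_3=0$ almost everywhere.

- From $V_3=0$, $u_{12}\ge0$ and continuity we get $\nu(\pi/2)\ge\rho^2>0$.
- From $V_2=0$ we get $\rho\dot\nu=\nu\cos t$, so $\nu>0$ throughout.
- From $V_1=0$ and $u_{11}\ge0$ we get $\lambda=0$ on $(\pi,2\pi)$.

On $[\pi,2\pi]$, therefore, $\Delta w$ is constant and $\Delta a=0$. Consequently

$$0=\Delta b(2\pi)=\Delta w\int_\pi^{2\pi}\exp\left(\int_t^{2\pi}a\,ds\right)\nu(t)\,(u_8(t)-\sin t)\,dt .$$

The integral is positive, which is a contradiction.

*Linear modulus.* The same argument applies to a solution $\Delta$ of the variational equation, along a solution with $\rho>0$, whose linearized output vanishes on $[0,4\pi]$. Indeed, the variations of $\kappa,\lambda,\nu,\eta,\rho$ vanish, and hence so do those of $V_l$. The case $|\kappa|\ne1$ is again immediate. For $|\kappa|=1$, relations (3.9) hold, $\Delta w$ solves a homogeneous linear equation, and the remaining steps are unchanged. Hence $\Delta=0$.

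Suppose now that there are inputs $u^j$ and distinct $x^j,\xi^j\in K_1$ with

$$\|Y_{u^j}(x^j)-Y_{u^j}(\xi^j)\|\,/\,|x^j-\xi^j|\to0 .$$

Pass to a subsequence along which $x^j$ and $\xi^j$ converge and $u^j$ converges weakly-*. The limit input is admissible because $U$ is convex and compact. Since (3.8) is affine in $u$, the solutions converge uniformly. By strong observability, the two limit solutions coincide.

The differences of the solutions, divided by $|x^j-\xi^j|$, are bounded and uniformly Lipschitz. They solve linear equations that are affine in $u^j$, whose coefficient matrices converge uniformly to the Jacobians along the limit solution. A subsequence therefore converges uniformly to a solution of the variational equation with $|\Delta(0)|=1$ and zero linearized output. This is impossible, so the modulus on $K_1$ is linear.

*Realization of (3.6).* Let $0<p\le1/2$ and $\rho=p^2$. Take $\kappa(t)=e^{it}$ and $\eta(0)=0$. Let $\lambda(t)$ be as in (3.6), affine on $[1/4,1/2]$ and on $[3,3.1]$, and let

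$$\nu(t)=\rho^2\exp\left(\frac{\sin t-1}{\rho}\right).$$

Fix the inputs

$$u_6=\dot\lambda,\qquad u_7=\dot\nu,\qquad u_8=\max(\sin t,0),\qquad u_9=\max(-\sin t,0),$$
$$u_{10}=\max(1-\cos t-\sin t,0),\qquad u_{11}=\lambda^2\sin t,\qquad u_{12}=\nu-\rho(\sin t-1+\rho).$$

They lie in the prescribed ranges; $u_{12}\ge0$ follows from $e^s\ge1+s$. With these inputs $V_1=V_2=V_3=0$, and (3.6) holds with

$$g(t)=\nu(t)\max(-\sin t,0),\qquad \bar g\le p^4e^{-1/p^2}\le1/16 .$$

The state $\eta$ is driven only by the visible values, and $|\eta|\le4000$ as long as $|a|,|b|\le2000$. Thus (3.8) realizes (3.6) on $K_0$ with every radius $p\le1/2$, and on $K_1$ with radius $1/2$.

Proposition 3.4(a) gives (a). For any $m$ we have $e^{-1/p^2}\le p^{7M^2}$ for all small $p$, so Proposition 3.4(b) gives (b). ◁

### 3.D. The Hölder condition is the exact threshold

**Theorem 3.8:** *Let $\delta:(0,+\infty)\to(0,+\infty)$ be non-decreasing, with $\delta(\varepsilon)\le\varepsilon^2$. The following are equivalent.*

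*(a) Whenever a system (1.1) has modulus $\delta$ on a compact set $K$ in some time $r$, it has a convergent finite-dimensional observer on $K$.*

*(b) There is $k$ such that $\delta(\varepsilon)\ge\varepsilon^k$ for all sufficiently small $\varepsilon$.*

**Remark 3.9:** There is thus no intermediate regime among these moduli. Each of them either guarantees the doubly exponential rate (3.1) or fails to guarantee convergence.

**Proof:** If (b) holds, then $\delta(\varepsilon)/\varepsilon^k$ has a positive lower bound on each bounded interval. Theorem 3.1 gives (a).

Suppose that (b) fails. Consider the system with $U=[-10,10]^5$ and

$$\begin{aligned}
\dot w&=i\lambda(\kappa)(u_1+u_2w_2)w,\qquad \dot a=\lambda(\kappa)w_2a+u_3,\\
\dot b&=ab+u_4+iu_5+\nu\chi_0(\kappa)w,\qquad \dot\kappa=i\kappa,\qquad \dot\nu=0,\\
y&=\big(\kappa,\ \nu,\ |w|^2,\ \chi_1(\kappa)a,\ \chi_2(\kappa)b\big).
\end{aligned} \tag{3.10}$$

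Here $\lambda,\chi_0,\chi_1,\chi_2:\mathbb C\to[0,1]$ are smooth, and $\lambda(e^{it})$ is as in (3.6). On the unit circle, $\chi_0$, $\chi_1$ and $\chi_2$ are positive exactly at the phases in $(\pi,2\pi)$, $(0,1/4)$ and $(0,\pi)$, respectively. This system is forward complete for the same reason as (3.8). Take $r=4\pi$ and

$$\mathcal B=\{|w|\le1/2,\ |a|\le2000,\ |b|\le2000,\ |\kappa|=1,\ 0\le\nu\le1\}.$$

We claim that there is $C\ge1$ such that, for all $x,x'\in\mathcal B$ and all $u$, the number $D=\|Y_u(x)-Y_u(x')\|$ satisfies

$$\big||w|^2-|w'|^2\big|+\nu|w-w'|\le CD,\qquad |x-x'|\le C\left(D+|w-w'|\right). \tag{3.11}$$

All the solutions concerned are uniformly bounded on $[0,4\pi]$. The differences of $|w|^2$, $\nu$ and $\kappa$ have constant size and are measured, so they are $O(D)$. Replacing $(\kappa',\nu')$ by $(\kappa,\nu)$ changes $x'$ and its output by $O(D)$. We may therefore assume that these components agree.

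After a shift of time, $\kappa=e^{it}$ and the observation interval contains $[3.1,\,2\pi+1/4]$. On this interval $\Delta w$ and $\Delta a$ are constant. The output $\chi_1a$ gives $\Delta a=O(D)$. The output $\chi_2b$ gives times $t_1\in(3.1,\pi)$ and $t_2\in(2\pi,2\pi+1/4)$ at which $\Delta b=O(D)$. Solving

$$\Delta\dot b=a\,\Delta b+b'\Delta a+\nu\chi_0\,\Delta w$$

from $t_1$ to $t_2$ gives $\nu|\Delta w|=O(D)$. Also $|\Delta x(t_2)|\le|\Delta w|+O(D)$. Gronwall's inequality, applied to the $w$-equation and to the full system, transfers these bounds to the initial time. This proves (3.11).

Since (b) fails, there are $\varepsilon_j>0$, $j\ge1$, with

$$\varepsilon_1\le1/(4C),\qquad \varepsilon_{j+1}\le\varepsilon_j/2,\qquad \delta(\varepsilon_j)\le\varepsilon_j^{4j}.$$

Put $p_j=\varepsilon_j^2$ and $\nu_j=\sqrt{\delta(\varepsilon_j)}$, so that $\nu_j\le p_j^{\,j}\le1/16$. Let $K$ be the compact set of those $x\in\mathcal B$ for which $(|w|,\nu)$ is either $(0,0)$ or one of the pairs $(p_j,\nu_j)$.

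We verify that (3.10) has modulus $\delta$ on $K$. Let $x,x'\in K$ and $d=|x-x'|>0$. Below, $c$ denotes positive constants independent of $x$, $x'$ and $u$. If $D\ge d/(2C)$, then $D\ge cd^2\ge c\,\delta(d)$, because $d$ is bounded. Otherwise (3.11) gives $|w-w'|\ge d/(2C)$, and there are two cases.

*Case 1: $|w|\ne|w'|$.* The larger of these numbers is at least twice the smaller. Hence $|w-w'|^2\le3\big||w|^2-|w'|^2\big|$, and (3.11) gives $D\ge cd^2\ge c\,\delta(d)$.

*Case 2: $|w|=|w'|=p_j$.* Then $d\le4Cp_j\le\varepsilon_j$, so $\nu_j\ge\sqrt{\delta(d)}$. Since also $d\ge\sqrt{\delta(d)}$, (3.11) gives $D\ge c\,\nu_jd\ge c\,\delta(d)$.

Finally, with $\kappa(0)=1$ and $\nu=\nu_j$, system (3.10) realizes (3.6) on $K$ with radius $p_j$ and $\bar g\le p_j^{\,j}$. For any finite-dimensional observer, Proposition 3.4(b) applies when $j$ is large. No such observer is convergent, so (a) fails. ◁

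## 4. Concluding Remarks

The dead-beat property obtained in [14,15] does not follow from strong observability alone, even for polynomial systems with a linear modulus. For smooth systems on compact sets, a Hölder modulus guarantees doubly exponential convergence. In the worst case, the growth exponent of the number of correct digits is of order $\ln m$, where $m$ is the dimension of the observer. Among moduli bounded by $\varepsilon^2$, no weaker condition guarantees convergence, and convergence can fail when the dynamics are polynomial, $U$ is a box and $K$ is a ball.

The lower bounds are worst-case statements over inputs, and they concern deterministic observers satisfying (O1)–(O3). They do not cover discontinuous resets without a dwell time. The examples have several inputs and outputs and need a positive observation time, so they give no lower bound for systems that are strongly observable on arbitrarily short intervals.

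We have not determined the exact coefficient of $\ln m$ in the worst-case growth of $\Gamma(m)$. It would also be useful to know whether the mechanism of Remark 3.5 occurs in standard bioreactor models with unmeasured growth rates, such as those with density-dependent kinetics.
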